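# Ergodic convergence of the nonautonomous Arrow–Hurwicz differential system beyond summable gaps

Claude

*Autonomous unpublished manuscript*

***Abstract*— Solutions of the nonautonomous Arrow–Hurwicz system in a Hilbert space are known to converge weakly in average when the gap between the saddle functions and their limit is integrable in time. We obtain this conclusion under a strictly weaker condition. We then dispense with any rate of convergence for two classes: semialgebraic families in finite dimension, and families in Hilbert space that are analytic in the state and in $t^{-\alpha}$ and satisfy Fredholm and Palais–Smale conditions. For these classes, if the limit has a saddle point and one solution is bounded, all logarithmic averages converge weakly to saddle points. The Cesàro averages of all solutions do so if and only if an explicit limit operator has no circular orbit, which is the case when the primal or the dual solution is unique. Finally, for bounded solutions of finite-dimensional families definable in any o-minimal structure, we determine exactly which definable weights give convergent averages.**

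## I. Introduction

Throughout, $H=X\times Y$ is a product of real Hilbert spaces and $L_t:H\to\mathbb R$ is a family of convex-concave functions of class $\mathcal C^1$. We study the system

$$\dot x+\nabla_xL_t(x,\lambda)=0,\qquad \dot\lambda-\nabla_\lambda L_t(x,\lambda)=0,\tag{NAH}$$

whose autonomous version goes back to [1]. With $z=(x,\lambda)$ and the maximally monotone operator $T_t=(\nabla_xL_t,-\nabla_\lambda L_t)$, it reads $\dot z+T_tz=0$. A *path* is a locally absolutely continuous map from a half-line $[t_0,+\infty[$ to $H$. A *solution* is a path satisfying (NAH) almost everywhere; its initial time is arbitrary.

Let $L_\infty:H\to\mathbb R$ be closed and convex-concave, with a non-empty set $S\times M$ of saddle points. Niederländer [2, Theorem III.1] proved that the Cesàro average of every solution converges weakly to a point of $S\times M$ if, for all $(\xi,\eta)\in H$,

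$$\int_0^\infty\Big(\sup_{Y}(L_t-L_\infty)(\xi,\cdot)-\inf_X(L_t-L_\infty)(\cdot,\eta)\Big)dt<+\infty.\tag{Γ}$$

The most general result of this type known to us is due to Attouch, Cabot and Czarnecki [3, Theorem 2.1]. Extending Baillon and Brézis [4], it gives weak ergodic convergence to a zero of a maximally monotone operator $A$, provided that $A^{-1}(0)\ne\emptyset$ and

$$\int_0^\infty\sup_{y\in H}\langle T_ty-q,p-y\rangle\,dt<+\infty\quad\text{for all }(p,q)\in\operatorname{gph}A.\tag{BH}$$

Both conditions fail already for $L_t=(1+1/\log t)\langle x,\lambda\rangle$. The results we know for slowly converging data rely on strong convexity along a central path [3], [5], on a Tikhonov term [6], or on a further summability or geometric condition [3], [7].

We prove three results.

1. Theorem III.1 replaces (Γ) and (BH) by a strictly weaker condition, in which the test points may move and the time scale is free. Integrability is required only at the zeros of the limit operator.

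2. Theorem IV.1 concerns finite-dimensional semialgebraic families and analytic Fredholm families in Hilbert space, with $L_t\to L_\infty$ pointwise at no prescribed rate. If one solution is bounded, which is automatic for bounded $S\times M$, then every solution satisfies
$$\frac1{\log t}\int_{t_0}^t z(\tau)\,\frac{d\tau}{\tau}\rightharpoonup\bar z\in S\times M.$$
All Cesàro averages then converge weakly if and only if the limit of $tT_t$ has no circular orbit. This holds whenever $S$ or $M$ is a singleton.

3. Theorem V.1 concerns finite-dimensional families definable in an arbitrary o-minimal structure. Every bounded non-convergent solution has a critical frequency $\omega(t)$. Its average with a definable weight $w$ converges if and only if $w(t)/\int^tw=o(\omega(t))$.

Examples show that the structural hypotheses in the last two results cannot simply be omitted.

Several ideas are borrowed. The scheme of Theorem III.1 is that of Passty [8] and of [3]. Comparison with paths of finite length appears in [5], and our anchored points are instances of the almost-stationary points of Álvarez and Peypouquet [9]. The isometric nature of autonomous limiting motions is due to Dafermos and Slemrod [10]; see Holding and Lestas [11] for saddle flows. The reduction in Lemma IV.2 follows Simon [12], and Lemma A.2 adapts the talweg argument of Daniilidis and Drusvyatskiy [13]. Standard facts on monotone operators can be found in [14].

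## II. Preliminary results

A *weight* is a positive continuous function on a half-line with divergent integral. For a weight $w$ and a solution $z$, put

$$W(t)=\int_{t_0}^tw,\qquad \sigma_w(t)=\frac1{W(t)}\int_{t_0}^tw\,z,\qquad C=\bigcap_{t\ge t_0}\overline{\operatorname{conv}}\,z([t,+\infty[).$$

The Cesàro and logarithmic averages are $\sigma_1$ and $\sigma_{1/t}$. For bounded $z$, increasing $t_0$ changes $\sigma_w$ by $o(1)$, and we do so freely. We call $w$ *adapted* to a weight $a$ if $w/a$ is eventually monotone and $w/a=o(W)$. Every weight is adapted to itself.

Define

$$\gamma_t(p,q)=\sup_{y\in H}\frac{\langle T_ty-q,p-y\rangle}{1+\|y-p\|^2}\ge0 .$$

Monotonicity gives $\gamma_t(p,T_tp)=0$, and

$$\gamma_t(p,q')\le\gamma_t(p,q)+\|q-q'\|,\qquad \gamma_t(p,q)\le\|T_tp-q\|.\tag{1}$$

Below, $e$ denotes a nonnegative integrable function and $\varepsilon$ a nonnegative bounded measurable function tending to zero. Both may change from line to line.

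A point $p$ is *anchored* if there is a path $\psi(t)\to p$ with $\gamma_t(\psi,-\dot\psi)\le e$ almost everywhere. A maximally monotone operator $A$ is a *limit operator at speed* $a$ if, for each $(p,q)\in\operatorname{gph}A$, there is a path $\psi(t)\to p$ with

$$\gamma_t(\psi,\,aq-\dot\psi)\le e+\varepsilon a\quad\text{almost everywhere.}$$

A *circular orbit* of $A$ with center $c$ is a solution of $\dot u+Au\ni0$ of the form

$$u(s)=c+v_1\cos\nu s+v_2\sin\nu s,\qquad \nu>0,\quad v_1\perp v_2,\quad\|v_1\|=\|v_2\|>0.$$

**Proposition II.1.** *Let $z$ be a solution and $\psi$ a path with $\gamma_t(\psi,-\dot\psi)\le e$. Then $(1+\|z-\psi\|^2)\exp(-2\int_{t_0}^te)$ is non-increasing. In particular, $\|z(t)-p\|$ converges for every anchored point $p$.*

*Proof.* For any path $\psi$ and any $v\in H$, the function $h=\frac12\|z-\psi\|^2$ satisfies

$$\dot h+\langle v,z-\psi\rangle=\langle T_tz-(v-\dot\psi),\psi-z\rangle\le\gamma_t(\psi,v-\dot\psi)(1+2h).\tag{2}$$

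Take $v=0$. □

**Proposition II.2.** *Let $z$ be a bounded solution, $A$ a limit operator at speed $a$, and $w$ adapted to $a$. Then all weak cluster points of $\sigma_w$ lie in $C\cap A^{-1}(0)$. In particular, this set is non-empty.*

*Proof.* The cluster points lie in $C$ because $W\to\infty$. Fix $(p,q)\in\operatorname{gph}A$ with its path $\psi$. Then $h$ is bounded, and (2) with $v=aq$ yields

$$\dot h+a\langle q,z-p\rangle\le e+\varepsilon a.\tag{3}$$

Multiply by the monotone function $k=w/a$ and integrate. After an integration by parts, both $\int k\dot h$ and $\int ke$ are $O(\max\{k(t_0),k(t)\})=o(W)$. Also $\int w\varepsilon=o(W)$. Hence every weak cluster point $c$ satisfies $\langle q,c-p\rangle\le0$. Maximality gives $0\in Ac$. □

**Proposition II.3.** *Let $\psi$ be a path of finite length and $\mu$ a continuous function such that*

$$T_t\psi+\mu\psi=0,\qquad\mu\ge0,\qquad\|\psi\|\le R,\qquad\mu\,(R^2-\|\psi\|^2)=0.\tag{4}$$

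*If some solution satisfies $\sup\|z\|<R$, then $\mu$ is integrable. If $\mu$ is integrable, all solutions are bounded.*

*Proof.* In the first case, monotonicity gives

$$\tfrac12\tfrac d{dt}\|z-\psi\|^2\le\mu\langle\psi,z-\psi\rangle+2R\|\dot\psi\|\le-\mu R(R-\sup\|z\|)+2R\|\dot\psi\|,$$

and we integrate. In the second case, $\lim\psi$ is anchored by (1). □

**Proposition II.4.** *Let $a$ be a weight and $J_t=(I+T_t/a(t))^{-1}$. Suppose that, for each $y$, $t\mapsto J_ty$ is a path of finite length on some half-line. Then $\lim J_t=(I+A_a)^{-1}$ for a maximally monotone operator $A_a$, and:*

*(a) For $(p,q)\in\operatorname{gph}A_a$, the path $\psi=J_t(p+q)$ tends to $p$ and satisfies $T_t\psi/a-q=p-\psi$. Thus $A_a$ is a limit operator at speed $a$.*

*(b) If $t_n\to\infty$, $p_n\to p$ and $T_{t_n}p_n/a(t_n)\to q$, then $q\in A_ap$.*

*(c) Along a circular orbit of $A_a$, neither the $X$-component nor the $Y$-component is constant.*

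*Proof.* The pointwise limit of $J_t$ is firmly nonexpansive, hence a resolvent by Minty's theorem. Assertion (a) follows from the definition of $J_t$ and (1). For (b), pass to the limit in $p_n=J_{t_n}(p_n+T_{t_n}p_n/a(t_n))$.

For (c), let $p_i=(x_i,\lambda_i)$ and $T_tp_i=(f_i,g_i)$. Bounding $L_t(x_{i+1},\lambda_i)$ from below by convexity and from above by concavity, we get

$$\langle f_i,x_{i+1}-x_i\rangle-\langle g_{i+1},\lambda_{i+1}-\lambda_i\rangle\le L_t(p_{i+1})-L_t(p_i).$$

The left sides therefore have a nonpositive sum over any finite cycle. By (a), the same holds for cycles in $\operatorname{gph}A_a$. Apply this to finer and finer subdivisions of a circular orbit $u=(x,\lambda)$, with $(f,g)=-\dot u$, taken in both orientations. It follows that $\int\|\dot x\|^2=\int\|\dot\lambda\|^2$ over a period, so neither integral vanishes. □

## III. Weak ergodic convergence

We begin with the general theorem, and then identify what can prevent convergence of averages over shorter time windows.

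**Theorem III.1.** *Let $A$ be a limit operator at speed $a$. Suppose that $A^{-1}(0)$ is non-empty and contained in the closed affine hull of the anchored points. Then every solution is bounded, $C\cap A^{-1}(0)$ consists of a single point $\bar z$, and $\sigma_w(t)\rightharpoonup\bar z$ for every weight $w$ adapted to $a$.*

*Proof.* There is an anchored point, so $z$ is bounded by Proposition II.1. If $p,p'$ are anchored, then $\|z-p\|^2-\|z-p'\|^2$ converges. Hence $\langle z(t),p-p'\rangle$ converges, and $\langle\cdot,p-p'\rangle$ is constant on $C$. The difference of two points of $C\cap A^{-1}(0)$ is thus orthogonal to all such $p-p'$. It also lies in their closed span, so it is zero. Proposition II.2 completes the proof. □

**Remark III.2.** The operator $T_\infty=\partial_xL_\infty\times\partial_\lambda(-L_\infty)$ is maximally monotone [15], with zero set $S\times M$. For $p=(\xi,\eta)$, $q\in T_\infty p$ and $y=(x,\lambda)$, the subgradient inequalities give

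$$\langle T_ty-q,p-y\rangle\le(L_t-L_\infty)(\xi,\lambda)-(L_t-L_\infty)(x,\eta).$$

So (Γ) implies (BH) with $A=T_\infty$. In turn, (BH) with $A^{-1}(0)\neq\emptyset$ implies our hypotheses, with $a=1$ and constant paths. Theorem III.1 therefore contains [2, Theorem III.1] and, for (NAH), [3, Theorem 2.1]. The extension is strict by Example 1.

Given a weight $a$, let $\tilde z(s)$ denote $z$ in the time $s=\int_{t_0}^ta$. We call $z$ *steady at $\bar z$ at speed $a$* if

$$\int_s^{s+\delta}(\tilde z-\bar z)\rightharpoonup0\quad\text{as }s\to\infty,\ \text{for every }\delta>0.$$

**Proposition III.3.** *Let $A$ be a limit operator at speed $a$ whose domain lies in a finite-dimensional subspace. Let $z$ be a solution such that $C\cap A^{-1}(0)=\{\bar z\}$ and $\|z(t)-\bar z\|$ converges. If $z$ is not steady at $\bar z$ at speed $a$, then $A$ has a circular orbit with center $\bar z$.*

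*Proof.* Translate so that $\bar z=0$. Let $\mathcal U$ be the set of measurable $u:\mathbb R\to C$ satisfying, in the sense of distributions,

$$\langle q,u-p\rangle\le\tfrac d{ds}\langle u,p\rangle\quad\text{for all }(p,q)\in\operatorname{gph}A.\tag{5}$$

This set is stable under translations, convolution with probability densities, and locally uniform limits. A constant element lies in $C\cap A^{-1}(0)$, so it is zero.

Since $z$ is not steady, some translates $\tilde z(s_n+\cdot)$, with $s_n\to\infty$, converge weakly in $L^2_{\rm loc}$ to a nonzero $C$-valued function. In (3) we have $h=\text{const}-\langle z,p\rangle+o(1)$, because $\|z\|$ converges. Writing (3) in the time $s$ and passing to the limit shows that this function belongs to $\mathcal U$. Mollification gives a nonzero $u\in\mathcal U$ with bounded derivatives of all orders.

Smooth elements of $\mathcal U$ have two properties. First, they take values in $E=\operatorname{span}\operatorname{dom}A$. Indeed, by maximality, any vector of $E^\perp$ may be added to $q$ in (5). Second, for fixed $s$, choose $(p,q)\in\operatorname{gph}A$ with $p+q=u(s)-\dot u(s)$. Then (5) becomes

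$$\|u(s)-p\|^2\le\langle\dot u(s),u(s)\rangle .$$

Thus $\|u\|$ is non-decreasing, and if it is constant, then $\dot u+Au\ni0$.

By the Arzelà–Ascoli theorem, we may replace $u$ by a limit of translates $u(r_n+\cdot)$ with $r_n\to+\infty$. Now $\|u\|$ is a positive constant, so $u$ solves the inclusion and $\|u(s+r)-u(s)\|$ is non-increasing in $s$. After a second such replacement, this quantity is independent of $s$ for every $r$.

Consequently $\langle u(s),u(s')\rangle$ depends only on $s-s'$. The maps $u(s)\mapsto u(s+r)$ therefore extend to a continuous group of linear isometries of the finite-dimensional space $\operatorname{span}u(\mathbb R)$. Hence

$$u(s)=u_0+\sum_{j=1}^m(f_j\cos\nu_js+g_j\sin\nu_js)$$

with distinct $\nu_j>0$. Since $u$ is not constant, we may assume $(f_1,g_1)\ne0$. Let $N\to\infty$ through multiples of $2\pi/\nu_1$. Then

$$\frac1N\int_0^N(1+\cos\nu_1r)\,u(s+r)\,dr\longrightarrow u_0+\tfrac12(f_1\cos\nu_1s+g_1\sin\nu_1s)$$

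uniformly, and the limit belongs to $\mathcal U$. Plain averaging gives $u_0\in\mathcal U$, so $u_0=0$. The norm of the limit is periodic and non-decreasing, hence constant. The limit is therefore a circular orbit with center $0$. □

## IV. Weak ergodic convergence without a rate

In this section, $L_t\to L_\infty$ pointwise, where $L_\infty$ is real-valued and $S\times M\ne\emptyset$. We consider two classes of families. The facts on definability that we need are collected in Lemma A.1.

**(PB)** $H$ is finite-dimensional, and $(t,z)\mapsto L_t(z)$ is definable in a polynomially bounded o-minimal structure. This includes all semialgebraic families.

**(AF)** $L_t=\mathcal L(t^{-\alpha},\cdot)$, where $\alpha>0$ and $\mathcal L$ is real analytic on $]-\epsilon_0,\epsilon_0[\times H$. The Hessian of $L_\infty$ is Fredholm at each saddle point. Every bounded sequence $(p_n)$ with $T_{t_n}p_n\to0$ for some $t_n\to\infty$ has a strongly convergent subsequence.

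The last two requirements of (AF) hold, for instance, if $T_\infty$ is an invertible linear operator plus a compact map and $T_t\to T_\infty$ uniformly on bounded sets.

In both classes, $T_\infty p$ is compact and

$$t_n\to\infty,\ p_n\to p\quad\Longrightarrow\quad\operatorname{dist}(T_{t_n}p_n,T_\infty p)\to0.\tag{6}$$

This follows from continuity under (AF). In finite dimension it follows from pointwise convergence alone [16, Theorem 35.7].

The set $S\times M$ lies in a finite-dimensional subspace. Indeed, under (AF), its convexity places $(S\times M)-p$ in the kernel of the Hessian at any saddle point $p$.

Finally, $(t,z)\mapsto T_tz$ is continuous for large $t$. Together with monotonicity, this gives a solution through every initial point at every large initial time [17].

**Theorem IV.1.** *Assume (PB) or (AF), with $L_t\to L_\infty$ as above. Suppose that one solution is bounded, which is the case if $S\times M$ is bounded. Then $(I+tT_t)^{-1}$ converges pointwise to the resolvent of a maximally monotone operator $A$, and:*

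*(i) Every solution is bounded, and its logarithmic average converges weakly to a point $\bar z\in A^{-1}(0)\subset S\times M$.*

*(ii) The Cesàro averages of all solutions converge weakly if and only if $A$ has no circular orbit. Their limits are then those in (i).*

*(iii) If $S$ or $M$ is a singleton, then $A$ has no circular orbit.*

We first construct the test paths. Put $J_t=(I+tT_t)^{-1}$.

**Lemma IV.2.** *Assume (PB) or (AF).*

*(a) For every large $R$, there are a path $\psi$ of finite length and a continuous function $\mu$, definable in an o-minimal structure, that satisfy (4).*

*(b) If $J_ty$ is bounded, then on some half-line it is a path of finite length, and it converges at a rate $O(t^{-\kappa})$ with $\kappa>0$.*

*Proof.* Both assertions concern the equation

$$T_tp+\mu(p-y)=0.\tag{7}$$

The side conditions are $y=0$ and those of (4) in case (a), and $\mu t=1$ in case (b). For each large $t$, there is a solution $(\mu,p)$ with $p$ in a fixed ball. In case (a), this is because the sum of $T_t$ and the normal cone to the ball is maximally monotone with bounded domain, and so has a zero. Under (PB), it remains to apply Lemma A.1(i)–(iii).

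Assume (AF). Then $\mu\to0$. This is clear in case (b). In case (a), take a saddle point $p^*$ with $\|p^*\|<R$. Monotonicity gives

$$\mu R(R-\|p^*\|)\le2R\|T_tp^*\|\to0.$$

Along some sequence $t_n\to\infty$, the points $p$ therefore converge to a saddle point $p_0$.

Regard $\epsilon=t^{-\alpha}$ as an independent variable. Since $DT_\infty(p_0)$ is Fredholm, the Lyapunov–Schmidt reduction applies. The solutions of (7) near $(\epsilon,\mu,p)=(0,0,p_0)$ are given by

$$p=\Phi(\epsilon,\mu,\xi),\qquad g(\epsilon,\mu,\xi)=0,$$

where $\Phi$ and $g$ are analytic, and both $\xi$ and the values of $g$ are finite-dimensional.

Restrict $(\epsilon,\mu,\xi)$ to a small compact box around the origin, and impose $\epsilon=t^{-\alpha}$ and the side conditions. Since $\|\Phi\|^2$ is analytic, the resulting set of triples $(t,\mu,\xi)$ is definable in the polynomially bounded structure $\mathbb R_{\rm an}^{\mathbb R}$. Its projection to the $t$-axis is unbounded, so it contains a half-line. Lemma A.1 provides a definable selection $(\mu(t),\xi(t))$ of finite length that converges at a power rate. These two properties pass to $\psi(t)=\Phi(t^{-\alpha},\mu(t),\xi(t))$, because $\Phi$ is Lipschitz on the box. In case (b), equation (7) forces $\psi(t)=J_ty$. □

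*Proof of Theorem IV.1.*

*Step 1: boundedness.* Suppose that $S\times M$ lies in the open ball of radius $R$, and take $\psi\to p$ and $\mu$ from Lemma IV.2(a). If $\mu(t_n)>0$ for some $t_n\to\infty$, then $\|p\|=R$, and (6) gives $-\mu_\infty p\in T_\infty p$ for some $\mu_\infty\ge0$. Monotonicity against a saddle point forces $\mu_\infty=0$. Then $p\in S\times M$, a contradiction. So $\mu$ vanishes eventually, and all solutions are bounded by Proposition II.3.

*Step 2: assertions (i) and (iii).* Given a bounded solution, apply Lemma IV.2(a) with $R>\sup\|z\|$. By Proposition II.3, $\mu$ is integrable. Being definable, it satisfies $t\mu(t)\to0$. Since $\psi=J_t((1+t\mu)\psi)$ and $J_t$ is nonexpansive, every $J_ty$ is bounded. Lemma IV.2(b) and Proposition II.4 now yield $A=A_{1/t}$.

For $(p,q)\in\operatorname{gph}A$, the path $\psi=J_t(p+q)$ satisfies

$$\|tT_t\psi-q\|=\|\psi-p\|=O(t^{-\kappa}),\qquad\int^\infty\|\dot\psi\|<+\infty.\tag{8}$$

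By (1), all zeros of $A$ are anchored, and by Proposition II.2 there is one. Moreover, $T_t\psi\to0$, so (6) gives $\operatorname{dom}A\subset S\times M$. Thus (i) follows from Theorem III.1, and (iii) from Proposition II.4(c).

*Step 3: sufficiency in (ii).* If $A$ has no circular orbit, Proposition III.3 shows that every solution is steady at its point $\bar z$ at speed $1/t$. In the time $s=\log t$,

$$\sigma_1(t)=\int_0^{s-s_0}\mathrm e^{-r}\,\tilde z(s-r)\,dr+o(1).\tag{9}$$

Approximating $\mathrm e^{-r}$ in $L^1$ by step functions gives $\sigma_1(t)\rightharpoonup\bar z$.

*Step 4: necessity in (ii).* Let $u$ be a circular orbit, and translate its center to $0$. We construct a solution that stays close to $u/2$ forever. In the time $s=\log t$, the system is governed by $\tilde T_s=tT_t$.

For $j=0,\dots,3$, put

$$s_j=\frac{j\pi}{2\nu},\quad p_j=u(s_j),\quad q_j=-\dot u(s_j),\quad\theta_j(s)=\frac{1+\cos\nu(s-s_j)}4 .$$

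Then $\sum\theta_j=1$, $\sum\theta_jp_j=u/2$, $\sum\theta_jq_j=-\dot u/2$, and $\langle p_j,q_j\rangle=\langle u,\dot u\rangle=0$. Set

$$\psi_j=J_t(p_j+q_j),\quad\chi_j=\tilde T_s\psi_j,\quad\psi=\sum\theta_j\psi_j,\quad\chi=\sum\theta_j\chi_j.$$

Average the inequalities $\langle\tilde T_sy-\chi_j,\psi_j-y\rangle\le0$ with the coefficients $\theta_j$. By (8), uniformly in $y$,

$$\langle\tilde T_sy-\chi,\psi-y\rangle\le\sum\theta_j\langle\chi_j,\psi_j\rangle-\langle\chi,\psi\rangle=O(\mathrm e^{-\kappa s}).$$

Also, $\dot\psi+\chi=\sum\theta_j\dot\psi_j+O(\mathrm e^{-\kappa s})$ is integrable. By (1), Proposition II.1 applies to $\psi$ and the family $\tilde T_s$.

Given $\delta>0$, the solution starting from $\psi(s_0)$ at a sufficiently large time $s_0$ therefore stays within $\delta$ of $u/2$. By (9), its Cesàro average stays within $\delta+o(1)$ of a uniform motion, in the time $s$, on a circle of radius $\|v_1\|/(2\sqrt{1+\nu^2})$. If $\delta$ is smaller than this radius, the average has no weak limit. □

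## V. The critical frequency

We now allow arbitrary o-minimal structures, so that the data may involve exponentials and logarithms. There need no longer be a slowest definable weight to play the role of $1/t$. Instead, we compare all time scales at once. No limit $L_\infty$ is assumed.

**Theorem V.1.** *Let $\dim H=d<\infty$, and let $(t,z)\mapsto L_t(z)$ be definable in an o-minimal structure. One solution is bounded if and only if all are, if and only if*

$$\int^\infty\min_{\|p\|\le R}\|T_tp\|\,dt<+\infty\quad\text{for some }R.\tag{B}$$

*Assume (B). Then $A_a$ exists for every definable weight $a$. For each solution $z$, there is a point $\bar z$, a zero of all these operators, such that one of the following holds.*

*(i) $z(t)\to\bar z$.*

*(ii) There is a definable weight $\omega$ such that $A_\omega$ has a circular orbit with center $\bar z$ and, for every definable weight $w$,*

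$$\sigma_w\text{ converges}\iff w/W=o(\omega).$$

*The limit is then $\bar z$.*

*Up to asymptotic proportionality, at most $d/2$ weights $\omega$ occur. In particular, a single definable weight makes the averages of all solutions converge.*

*Proof.* A bounded solution yields (B), by definable choice in (4) and Proposition II.3. Conversely, under (B), a definable minimizer $\psi_0(t)$ has finite length. Its limit is anchored, so all solutions are bounded.

Assume (B), and let $a,b$ denote definable weights. An integrable definable function is $o(a)$, so $T_t\psi_0=o(a)$. As in Step 2 above, the paths $(I+T_t/a)^{-1}y$ are bounded. They are definable, hence of finite length, and Proposition II.4 applies.

Write $Z_a=A_a^{-1}(0)$ and $E_a=\operatorname{aff}Z_a$. Proposition II.4(a),(b) gives

$$b=O(a)\Rightarrow Z_b\subset Z_a,\qquad b=o(a)\Rightarrow\operatorname{dom}A_b\subset Z_a.\tag{10}$$

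The closed convex sets $Z_a$ thus form a chain, and all contain $\lim\psi_0$. Fix a solution $z$ with set of cluster points $\Omega$, so that $C=\operatorname{conv}\Omega$.

*Step 1: $\operatorname{dist}(\cdot,Z_a)$ has a constant value $d_a$ on $\Omega$.* For $\epsilon>0$, put

$$K_t=\{p:\|T_tp\|\le\epsilon a(t)\},\qquad V(t,y)=\operatorname{dist}(y,K_t).$$

For large $t$, the closed set $K_t$ contains $\psi_0(t)$. Lemma A.2 therefore applies to $V$ on a ball containing the trajectory, and provides an integrable function $g$.

Let $p$ be a point of $K_t$ nearest to $z(t)$, and put $p_\tau=(I+\tau T_t)^{-1}p$. Monotonicity gives $\|T_tp_\tau\|\le\|T_tp\|$, so $p_\tau\in K_t$. Hence

$$\|z(t)-p\|\le\|z(t)-p+\tau T_tp_\tau\|.$$

Squaring and letting $\tau\downarrow0$ gives $\langle T_tp,z(t)-p\rangle\ge0$. By monotonicity, $\langle\dot z(t),z(t)-p\rangle\le0$.

For $t'>t$, we have $V(t',z(t'))\le\|z(t')-p\|+\int_t^{t'}g$. The locally absolutely continuous function $V(t,z(t))$ thus has derivative at most $g$ almost everywhere on the set where it is positive. On its zero set, the derivative vanishes almost everywhere. Hence it converges.

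It follows that $V_\epsilon=\lim_tV(t,\cdot)$ is constant on $\Omega$. Proposition II.4(a) gives $V_\epsilon\le\operatorname{dist}(\cdot,Z_a)$. Applying Proposition II.4(b) to nearest points gives $(p_\epsilon,q_\epsilon)\in\operatorname{gph}A_a$ with $\|y-p_\epsilon\|=V_\epsilon(y)$ and $\|q_\epsilon\|\le\epsilon$. Since the graph is closed, $V_\epsilon\to\operatorname{dist}(\cdot,Z_a)$ as $\epsilon\downarrow0$. This proves the claim.

*Step 2: $d_a$ takes finitely many values.* Choose finitely many $p_i\in Z_a$ whose affine hull is $E_a$. Let $\zeta$ minimize $\sum_i\|\cdot-p_i\|^2$ over $\Omega$, and let $z(t_n)\to\zeta$ with $t_n\to\infty$. Fix $N>0$, and define $I_n=[t_n,t_n']$ by $\int_{I_n}a=N$.

By (3) with $q=0$, we have $\|z-p_i\|^2\le\|\zeta-p_i\|^2+o(1)$ uniformly on $I_n$. By the choice of $\zeta$, the sum over $i$ obeys the reverse inequality up to $o(1)$. So each $\|z-p_i\|^2$ tends to $\|\zeta-p_i\|^2$ uniformly on $I_n$. Taking differences, $Pz\to P\zeta$ uniformly on $I_n$, where $P$ is the projection onto $E_a$.

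Let $c_N$ be a cluster point of $N^{-1}\int_{I_n}az$. Then $Pc_N=P\zeta$, and (3) gives $\langle q,c_N-p\rangle\le O(1/N)$ for each $(p,q)\in\operatorname{gph}A_a$. A cluster point $c$ of $c_N$, as $N\to\infty$, lies in $Z_a$. Thus $P\zeta=Pc=c\in Z_a$, and $d_a=\operatorname{dist}(\zeta,E_a)$. Since $Z_a\subset E_a$, we conclude that

$$d_a=\max_\Omega\operatorname{dist}(\cdot,E_a).$$

A chain of affine subspaces has at most $d+1$ members, which proves the claim.

*Step 3: the center.* Put $Z_*=\bigcap_aZ_a$. By Proposition II.2 and compactness, there is a point $\bar z\in C\cap Z_*$.

Let $p\in Z_*$, $\delta>0$, and $m(t)=\min_{\|y-p\|\le\delta}\|T_ty\|$. If $m$ were a weight, then $p\in Z_m$ and Proposition II.4(a) would give $m=o(m)$. So $m$ is integrable, and a definable minimizer converges to an anchored point within $\delta$ of $p$. As $\delta$ is arbitrary, $\|z(t)-p\|$ converges for every $p\in Z_*$.

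Therefore $\langle\cdot,p-\bar z\rangle$ is constant on $C$, which contains $\bar z$ and $\Omega$. With $\rho=\lim\|z(t)-\bar z\|$, this gives

$$\|\zeta-p\|^2=\rho^2+\|p-\bar z\|^2\qquad(\zeta\in\Omega,\ p\in Z_*).\tag{11}$$

If $\rho=0$, then (i) holds. Assume from now on that $\rho>0$.

*Step 4: the frequency.* Every $d_a$ is at most $\rho$. By Step 2, we can choose $r\in\,]0,\rho[$ larger than every value $d_a<\rho$. Fix $\zeta\in\Omega$ and define

$$\omega(t)=\min_{\|p-\zeta\|\le r}\|T_tp\|.$$

Let $\psi(t)\to p^\circ$ be a definable minimizer. If $\omega$ were integrable, Proposition II.4(b) would give $p^\circ\in Z_*$, contrary to (11). So $\omega$ is a weight.

If $d_\omega<r$, Proposition II.4(a) would give $\omega=o(\omega)$. Hence $d_\omega\geq r$, and so $d_\omega=\rho$. This means that $\bar z$ is the projection onto $Z_\omega$ of every point of $\Omega$. Thus $\langle c-\bar z,p-\bar z\rangle\le0$ for all $c\in C$ and $p\in Z_\omega$, whence $C\cap Z_\omega=\{\bar z\}$.

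A definable weight with $w/W=o(\omega)$ is adapted to $\omega$. For such a weight, Proposition II.2 gives $\sigma_w\to\bar z$.

*Step 5: $z$ is not steady at $\bar z$ at speed $\omega$.* Monotonicity gives $\frac d{dt}\|z-\psi\|\le\omega+\|\dot\psi\|$. Let $z(t_n)\to\zeta$ with $t_n\to\infty$. Put $\delta=(\rho-r)/2$, and choose $I_n=[t_n,t_n']$ with $\int_{I_n}\omega=\delta$. On $I_n$ we have $\|z-p^\circ\|\le\rho-\delta+o(1)$, and consequently

$$2\langle z-\bar z,p^\circ-\bar z\rangle\ge\rho^2-(\rho-\delta)^2-o(1).$$

This proves the claim. Proposition III.3 then provides the circular orbit.

*Step 6: the other averages diverge.* Suppose that $w/W$ is not $o(\omega)$ and that $\sigma_w\to c$. By Lemma A.1(iv), the function $\theta=\omega W/w$ is eventually monotone. It does not tend to infinity, so it is bounded.

We have $\omega(z-\sigma_w)=\theta\dot\sigma_w$. Integration by parts shows that $\int_t^{t'}\theta\dot\sigma_w\to0$ as $t'\ge t\to\infty$. Hence $z$ is steady at $c$ at speed $\omega$. This implies $\sigma_\omega\to c$, so $c=\bar z$ by Step 4, contradicting Step 5.

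*Step 7: counting.* Along a circular orbit of $A_a$, the distance to each point of $Z_a$ is periodic and non-increasing, hence constant. The plane of the orbit is therefore orthogonal to $E_a$, and

$$\dim\operatorname{aff}\operatorname{dom}A_a\ge\dim E_a+2.$$

By (10), this can happen for at most $d/2$ weights of pairwise different orders. The smallest of them, or any weight if there is none, works for all solutions. □

**Corollary V.2.** *In the setting of Theorem V.1, assume (B), and let $L_t$ converge pointwise to a real-valued $L_\infty$. Then $\bar z\in S\times M$. If $S$ or $M$ is a singleton, then $\sigma_1(t)\to\bar z$. If $L_\infty$ is strictly convex in $x$, or strictly concave in $\lambda$, then $z(t)\to\bar z$.*

*Proof.* By (6) and maximality, $A_1=T_\infty$, so $\bar z\in Z_1=S\times M$. Suppose that we are in case (ii) and that $S$ or $M$ is a singleton. Then (10) and Proposition II.4(c) exclude $\omega=o(1)$. Hence $1/t=o(\omega)$, and $\sigma_1\to\bar z$.

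Either strictness assumption makes $S$ or $M$ a singleton. In case (ii), $\omega\le\|T_t\zeta\|$ is bounded by (6), so $\omega$ has a positive limit. Thus $T_\infty$ has a circular orbit $u=(x,\lambda)$ with center $\bar z=(\bar x,\bar\lambda)$. Along it,

$$0=\langle-\dot u,u-\bar z\rangle\ge L_\infty(x,\bar\lambda)-L_\infty(\bar x,\lambda)\ge0 .$$

Hence $L_\infty(x,\bar\lambda)=L_\infty(\bar z)=L_\infty(\bar x,\lambda)$. Strictness makes one component constant, contrary to Proposition II.4(c). So case (i) holds. □

## VI. Examples

**Example 1 (Beyond (Γ) and (BH)).** Let $L_\infty$ be any convex-concave $\mathcal C^1$ function with a saddle point. Put $L_t(z)=L_\infty(\Lambda_tz+c_t)$, where $\Lambda_t$ is bounded, linear and block diagonal. Suppose that $\Lambda_t\to I$ and $c_t\to0$ along $\mathcal C^1$ curves of finite length in norm, however slowly. The path $\psi=\Lambda_t^{-1}(p-c_t)$ has finite length and satisfies $T_t\psi=\Lambda_t^*T_\infty p$. By (1), Theorem III.1 applies with $a=1$ and $A=T_\infty$.

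This covers $L_t=(1+1/\log t)\langle x,\lambda\rangle$ with $X=Y\neq\{0\}$. Here $T_t$ is skew, so the integrand in (BH) is infinite unless $q=T_tp$. Hence (BH) fails for every maximally monotone $A$, and (Γ) fails as well.

**Example 2 (Slow rotations).** For $L_t=b(t)x\lambda$ on $\mathbb R\times\mathbb R$, the solutions are $x+i\lambda=c\exp(i\int^tb)$. If $b=t^{-\alpha}$, all Cesàro averages converge exactly when $\alpha\ne1$. Thus both alternatives in Theorem IV.1(ii) occur. If $b=1/(t\log t)$, the logarithmic averages of nonzero solutions diverge. So polynomial boundedness is needed in (PB).

**Example 3 (A structural hypothesis is needed).** Let

$$L_t=\tfrac12t^{-1/2}(x-\sin\log\log t)^2-\tfrac12\lambda^2.$$

Then $L_t\to-\lambda^2/2$, $M=\{0\}$, and all solutions are bounded. However, $x(t)-\sin\log\log t\to0$, so neither the Cesàro nor the logarithmic averages converge.

## Appendix

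An o-minimal structure on the real field is a collection of subsets of the spaces $\mathbb R^n$, called definable. It contains the semialgebraic sets and is stable under Boolean operations, products and projections. Its subsets of $\mathbb R$ are the finite unions of points and intervals. It is polynomially bounded if each definable function of one variable is $O(t^N)$ at infinity for some $N$.

**Lemma A.1.** *The following hold in every o-minimal structure.*

*(i) [18] A definable function on a half-line is eventually $\mathcal C^1$ and monotone. Hence bounded definable curves have finite length on a half-line, and positive definable functions satisfy $a=o(b)$ or $b=O(a)$.*

*(ii) [18] A definable family of non-empty sets has a definable selection. A definable map of $(t,z)$ that is continuous in $z$ is jointly continuous for large $t$.*

*(iii) [19], [20] If the structure is polynomially bounded, a definable function is eventually zero or asymptotic to $ct^r$ with $c\ne0$. The structure $\mathbb R_{\rm an}^{\mathbb R}$, generated by restricted analytic functions and real powers, is o-minimal and polynomially bounded.*

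*(iv) [21] Antiderivatives of continuous definable functions are definable in a larger o-minimal structure.*

**Lemma A.2.** *Let $B\subset\mathbb R^d$ be a closed ball. Let $V:[t_0,+\infty[\times B\to\mathbb R$ be bounded, definable, and $1$-Lipschitz in its second variable. Then there is a continuous integrable function $g$ such that*

$$|V(t',y)-V(t,y)|\le\int_t^{t'}g$$

*for all $y\in B$ and $t'\ge t$ in some half-line independent of $y$.*

*Proof.* Consider the definable functions, with values in $[0,+\infty]$,

$$D(t,y)=\limsup_{s\to t}\frac{|V(s,y)-V(t,y)|}{|s-t|},\qquad G(t)=\sup_{y\in B}D(t,y).$$

Choose a definable curve $y(t)\in B$ with $D(t,y(t))\ge\min\{1,G(t)/2\}$, and put $v(t)=V(t,y(t))$. By Lemma A.1(i), $g=2(|\dot v|+\|\dot y\|)$ is continuous and integrable on a half-line. Being definable, it tends to zero. Since

$$|V(s,y(t))-V(t,y(t))|\le|v(s)-v(t)|+\|y(s)-y(t)\|,$$

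we have $D(t,y(t))\le g(t)/2$. Hence $G\le g$ eventually. All Dini derivatives of $V(\cdot,y)$ are then bounded by $g$ in absolute value, which gives the estimate. □

## References

[1] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[2] S. K. Niederländer, "Asymptotic behavior of the nonautonomous Arrow–Hurwicz differential system."

[3] H. Attouch, A. Cabot, and M.-O. Czarnecki, "Asymptotic behavior of nonautonomous monotone and subgradient evolution equations," *Trans. Amer. Math. Soc.*, vol. 370, pp. 755–790, 2018.

[4] J.-B. Baillon and H. Brézis, "Une remarque sur le comportement asymptotique des semigroupes non linéaires," *Houston J. Math.*, vol. 2, pp. 5–7, 1976.

[5] H. Attouch and R. Cominetti, "A dynamical approach to convex minimization coupling approximation with the steepest descent method," *J. Differ. Equ.*, vol. 128, pp. 519–540, 1996.

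[6] R. Cominetti, J. Peypouquet, and S. Sorin, "Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization," *J. Differ. Equ.*, vol. 245, pp. 3753–3763, 2008.

[7] R. I. Boţ, E. Chenchene, and D. A. Hulett, "Fast diagonal methods for convex optimization over monotone inclusions," arXiv:2612.00366, 2026.

[8] G. B. Passty, "Ergodic convergence to a zero of the sum of monotone operators in Hilbert space," *J. Math. Anal. Appl.*, vol. 72, pp. 383–390, 1979.

[9] F. Álvarez and J. Peypouquet, "Asymptotic almost-equivalence of abstract evolution systems," arXiv:0904.2157, 2009.

[10] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *J. Funct. Anal.*, vol. 13, pp. 97–106, 1973.

[11] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics – Part I," arXiv:1707.07349, 2017.

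[12] L. Simon, "Asymptotics for a class of non-linear evolution equations, with applications to geometric problems," *Ann. of Math.*, vol. 118, pp. 525–571, 1983.

[13] A. Daniilidis and D. Drusvyatskiy, "Sweeping by a tame process," arXiv:1412.8581, 2014.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2017.

[15] R. T. Rockafellar, "Monotone operators associated with saddle-functions and minimax problems," *Proc. Sympos. Pure Math.*, vol. 18, part 1, pp. 241–250, 1970.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[17] D. L. Lovelady and R. H. Martin, "A global existence theorem for a nonautonomous differential equation in a Banach space," *Proc. Amer. Math. Soc.*, vol. 35, pp. 445–449, 1972.

[18] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

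[19] C. Miller, "Exponentiation is hard to avoid," *Proc. Amer. Math. Soc.*, vol. 122, pp. 257–259, 1994.

[20] C. Miller, "Expansions of the real field with power functions," *Ann. Pure Appl. Logic*, vol. 68, pp. 79–94, 1994.

[21] P. Speissegger, "The Pfaffian closure of an o-minimal structure," *J. Reine Angew. Math.*, vol. 508, pp. 189–211, 1999.
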